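# Lifetime of Lightly Loaded ALOHA with Variable Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unslotted ALOHA can have zero throughput when packet lengths vary, even with finitely many users. Jelenković and Tan, who discovered this, suggested lowering the arrival rate as a remedy. We determine how much this remedy achieves in their model, where collisions stop transmissions at once, backoffs are exponential with rate $\nu$, and the packet length tail decays exponentially with rate $\mu$. Suppose that the number of users $M$, finite or infinite, is at least $3$ and exceeds $2\mu/\nu+1$. As the total arrival rate $\Lambda$ tends to zero, the system works almost without collisions for a time $\Lambda^{-\gamma+o(1)}$. After that it never empties, and its long run throughput is zero. We prove matching upper and lower bounds and give $\gamma$ explicitly. For example, $\gamma=2e^{\mu/\nu}$ for an infinite population with $\mu\le\nu/2$, and $\gamma$ lies between $2\mu/\nu+2$ and $2\mu/\nu+3$ whenever $M\ge2\mu/\nu+2$. For $M\ge4$, the rescaled lifetime is asymptotically exponential. In contrast, with constant packets even an infinite population outlives every power of $1/\Lambda$.

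**Index Terms.** ALOHA, variable packets, retransmissions, metastability, light traffic, power laws.

## I. Introduction

ALOHA [1] lets users share a channel without coordination. A user sends a packet as soon as it has one, and after a collision it tries again following a random wait. This works well while few packets are waiting, but a large backlog causes collisions that enlarge it further. An ALOHA channel can therefore be unstable and still operate normally for a long time, and the length of that time decides whether it is usable.

For packets of constant size, this question is classical. Carleial and Hellman [2] described the bistability of ALOHA, and Kleinrock and Lam [3] proposed the first exit time from the good regime as a performance measure. For slotted ALOHA, this time is studied further in [4]–[6]. Metastability in other random access models is examined in [7], [8].

Variable packets bring in a different mechanism. A job that restarts after every interruption can have a power law completion time even when all the inputs have exponential tails [9], [10], and restarts can destabilize a shared server [11]. Jelenković and Tan [12] found this effect in ALOHA with $M$ users, each with arrival rate $\lambda$ and backoff rate $\nu$, when the packet length tail has decay rate $\mu$. They proved that the throughput is positive if $\mu>(M-1)\nu$, and zero if $\mu<(M-1)\nu$ and $\lambda\ge\nu$. Their instability theorem does not cover light traffic. Indeed, in Remark 3 of [12] they conjectured that a small enough $\lambda$ restores positive throughput when $M\mu>(M-1)\nu>\mu$. We know of no earlier estimate of the time to collapse in this model.

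In this paper, we find the exact order of that time on the logarithmic scale. Let $a=\mu/\nu$, let $\Lambda$ be the total arrival rate, and define the *lifetime* $\tau$ as the last time the system is empty. For $M\ge3$ with $M>2a+1$, including $M=\infty$, Theorem III.1 shows that the throughput is zero for all small $\Lambda$. Under the same conditions, Theorem IV.1 shows that $\tau=\Lambda^{-\gamma+o(1)}$ in probability, with $\gamma$ given in (6). Thus, in this range, lowering the load only postpones the collapse, and only polynomially. In particular, for every $M\ge3$ the conjecture fails in part of its range.

Informally, the exponent arises as follows. Measure lengths in units of $\nu^{-1}\log(1/\Lambda)$. A group of $k$ packets of length $x$ blocks itself for a time of about $\Lambda^{-(k-1)x}$, while a packet of length $y$ takes about $\Lambda^{-1-ay}$ to arrive. The group can recruit that packet if $(k-1)x>1+ay$, and the larger group then needs only shorter recruits. This gives a backward recursion for the critical length of a group of $k$ packets. The cheapest critical group has $\lceil2a\rceil+1$ members, or $M-1$ if that is smaller. Hence a fixed number of long packets is enough to bring down an arbitrarily large population.

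The picture of a critical nucleus on an energy barrier is borrowed from the theory of metastability [13]. Here, however, the process is not reversible, it records all the packet lengths, and only the logarithmic tail of the lengths is known. We therefore work directly with inequalities for occupation times. To show that the collapse of a finite population is permanent, we reduce the congested system to independent renewal processes, of the kind found in Bouchaud's trap model [14].

The paper is organized as follows. Section II describes the model and gives preliminary bounds. Section III computes the probability of collapse, and Section IV treats the distribution of the lifetime. Section V gives numerical examples and Section VI concludes. Two technical proofs are deferred to Section VII.

## II. ALOHA with Variable Size Packets in Light Traffic

### A. Model Description

We use the model of [12]. There are $M$ users on a channel of unit capacity, each holding at most one packet. An empty user receives a packet after an exponential time of rate $\lambda$ and attempts to send it immediately. Packet lengths are independent copies of a random variable $L>0$, and a packet keeps its length until it departs. We assume throughout that, for some $0<\mu<\infty$,

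$$\lim_{x\to\infty}\frac{\log\mathbb P[L>x]}{x}=-\mu. \tag{1}$$

An attempt on a free channel starts a transmission, and the packet departs if the transmission is completed. An attempt during a transmission is a collision. As in the proofs of [12], both packets stop at that instant and the channel becomes free. Each of the two users attempts again after an independent exponential time of rate $\nu$.

Put $\Lambda=M\lambda$. We also allow $M=\infty$, in which case packets arrive as a Poisson process of rate $\Lambda$, each with its own user.

We take $1/\nu$ as the unit of time, so that $\nu=1$ and $\mu=a$. Limits are taken as $\Lambda\to0$ with $M$ and the law of $L$ fixed, unless stated otherwise. With $\ell=\log(1/\Lambda)$, condition (1) gives

$$\mathbb P[L>y\ell]=\Lambda^{ay+o(1)} \tag{2}$$

uniformly for bounded $y\ge0$. Our theorems require

$$3\le M\le\infty,\qquad M>2a+1, \tag{3}$$

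which implies $a<M-2$.

The *configuration* is the multiset of lengths of the packets present. Denote its size by $Q$ and its elements by $X_1\ge X_2\ge\cdots$, with $X_k=0$ for $k>Q$. It is *full* if $Q=M$. When $Q=k$, the arrival rate $\Lambda_k$ is $(M-k)\lambda$, or $\Lambda$ if $M=\infty$, and a transmission is interrupted at rate $\rho_k=k-1+\Lambda_k$. In every non-full configuration, the arrival rate is within a constant factor of $\Lambda$.

Let $N(t)$ count the departures up to time $t$. For a system that starts empty, let

$$\tau=\sup\{t:Q(t)=0\},$$

and let $p$ be the probability that a busy period never ends. Idle and busy periods alternate independently. Hence the total idle time $I$ is exponential with rate $\Lambda p$ (infinite if $p=0$), and $I\le\tau$.

### B. Critical Packet Lengths

Suppose that $a<M-2$. The critical lengths $\xi_k$, $2\le k<M$, solve

$$(k-1)\xi_k=1+a\xi_{k+1},\qquad 2\le k<M-1. \tag{4}$$

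The solution we use is specified by

$$\xi_{M-1}=\frac1{M-2-a}\quad(M<\infty),\qquad \xi_k=\sum_{i\ge0}\frac{(k-2)!\,a^i}{(k-1+i)!}\quad(M=\infty). \tag{5}$$

Define

$$K=\min\{\lceil2a\rceil+1,\ M-1\},\qquad \gamma=K(1+a\xi_K)-\binom{K-1}{2}\xi_K. \tag{6}$$

We have

$$\xi_2>\xi_3>\cdots,\qquad (k-1)\xi_k\le1+a\xi_k. \tag{7}$$

For $M=\infty$, this follows from (4) and the series, which also shows that $\xi_k\to0$. For finite $M$, use backward induction: if $k\xi_{k+1}\le1+a\xi_{k+1}$, then (4) gives $\xi_k>\xi_{k+1}$, and hence $(k-1)\xi_k<1+a\xi_k$.

Writing $u=1+a\xi_K$, we obtain from (7)

$$\gamma=u+\sum_{k=1}^{K-1}\bigl(u-(k-1)\xi_K\bigr)\ge2u. \tag{8}$$

Also,

$$2a+2\le\gamma\le2a+3\qquad\text{if }M\ge2a+2. \tag{9}$$

To see this, write $m=K-1=2a+d$ with $0\le d<1$. Then $\gamma=m+1+\bigl(m-d(m+1)/2\bigr)\xi_K$. The coefficient of $\xi_K$ lies between $m(1-d)$ and $m(1-d/2)$, and $1/m\le\xi_K\le1/(m-a)\le2/m$.

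### C. Occupation Time Bounds

Call the arrival and departure times *epochs*. At an epoch, either the channel is free or a first transmission is just starting. We allow the system to start from any such state, and count time $0$ as an epoch.

Below, $\sigma$ is a stopping time that is either an epoch or infinite. For a set $\mathcal A$ of configurations, $T(\mathcal A)$ is the expected time spent in $\mathcal A$ before $\sigma$, and $T^\circ(\mathcal A)$ is the part of it spent in non-full configurations. In proofs, we may stop at the $m$th arrival as well, so that the numbers of arrivals and departures are bounded, and then let $m\to\infty$.

We write $f\lesssim g$ if $f\le\Lambda^{-o(1)}g$. The $o(1)$ may depend on fixed constants, but not on the initial state or on $\sigma$. We write $f\lesssim_\delta g$ if $f\lesssim\Lambda^{-C\delta}g$, with $C$ independent of the small constant $\delta$.

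**Lemma II.1.** *Let $v\ge1$, and suppose that every configuration in $\mathcal A$ has at least $j\ge1$ packets. The expected number of departures of packets longer than $v$ from configurations in $\mathcal A$, up to time $\sigma$, is at most $e^{-(j-1)(v-1)}T(\mathcal A)$.*

*Proof.* The configuration is constant during a transmission, so a transmission that starts before $\sigma$ is over by $\sigma$. With $k\ge j$ packets present, a transmission of a packet of length $x>v$ succeeds with probability $e^{-\rho_kx}$. Its mean duration is $\int_0^xe^{-\rho_ks}ds\ge e^{-\rho_k}$. The ratio of the two is at most $e^{-(j-1)(v-1)}$. Summing over transmissions gives the result. ∎

**Lemma II.2.** *Let the system start empty, and suppose that $Q=k\ge1$ and $X_k\le v$ on $\mathcal A$. Let $Z$ count the arrivals that lead into $\mathcal A$ and the departures that lead out of it, up to time $\sigma$. Then $T(\mathcal A)\le(3+v)e^{\rho_kv}\,\mathbb EZ$.*

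*Proof.* Let $F$ be the expected time in $\mathcal A$ with a free channel. During this time, the shortest packet starts a successful transmission at rate at least $e^{-\rho_kv}$. So $F$ is at most $e^{\rho_kv}$ times the expected number of departures from $\mathcal A$.

The expected number of retransmissions started in $\mathcal A$ is $kF$, and each arrival into $\mathcal A$ starts at most one further transmission. A transmission has mean duration at most $1/(k-1)$ if $k\ge2$, and at most $v$ if $k=1$. Adding these contributions proves the bound. ∎

For finite $M$, put $r=M-1$. A *full period* is a maximal time interval with $Q=M$.

**Lemma II.3.** *Let $M<\infty$ and consider a full period, given the state at its start.*

*(i) If some packet has length $v'\le v$, the packet whose departure ends the period is longer than $v$ with probability at most $Me^{-r(v-v')}$.*

*(ii) If the period starts with an arrival of length at least $1$, the departing packet is a shortest one with probability at least $1/(2M)$.*

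*Proof.* The period may start with a first transmission. If that packet has length $x$, it succeeds with probability $e^{-rx}$. Otherwise all users enter backoff, and packet $i$ is the first to depart with probability $e^{-rX_i}/\sum_je^{-rX_j}$. Both claims follow. ∎

We use (i) together with the following estimate, valid for $a<r$ and fixed $y>0$:

$$\mathbb E\bigl[e^{-r(y\ell-L)};L\le y\ell\bigr]\lesssim\Lambda^{ay}. \tag{10}$$

Indeed, for every $0<a'<a$, the left side is at most $\Lambda^{a'y}\,\mathbb Ee^{a'L}$.

## III. Probability of Collapse

In this section, Proposition III.1 bounds $p$ from above, and thus bounds the lifetime from below. Proposition III.2 and Lemma III.3 give the opposite bound. They are combined in Theorem III.1.

### A. Upper Bound

For a vector $z=(z_1,\dots,z_k)$ with $z_1\ge\dots\ge z_k\ge0$, put $|z|=k$ and define its energy by

$$H(z)=\sum_j\bigl(1+az_j-(j-1)z_j\bigr)=\sum_j(1+az_j)-\sum_{i<j}\min(z_i,z_j). \tag{11}$$

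Write $z\cup g$ and $z\setminus g$ for the ordered vectors obtained by inserting and deleting an entry $g$. Then

$$H(z\cup g)=H(z)+1+ag-\sum_j\min(z_j,g). \tag{12}$$

For $K\le n<M$, call $b_2,\dots,b_n$ a *barrier* if these numbers obey the recursion (4), $b_n\ge0$, and $(n-1)b_n<1+ab_n$. The induction used for (7) shows that a barrier is strictly decreasing and satisfies $(k-1)b_k<1+ab_k$ for all $k$. Put

$$\gamma'=K(1+ab_K)-\binom{K-1}2b_K.$$

**Lemma III.1.** *Let $b$ be a barrier and $2\le k\le n$. If $z_1\ge\dots\ge z_{k-1}\ge b_k$ and $z_j\le b_j$ for $2\le j<k$, then $H(z)+1+ab_k\ge\gamma'$.*

The proof is given in Section VII.

**Proposition III.1.** *If $a<M-2$, then $p\lesssim\Lambda^{\gamma-1}$.*

**Remark 1.** The proof uses only the upper bound in (2). If $M=\infty$ and the tail of $L$ is lighter than every exponential, as it is for constant packets, then the proposition applies with every $a$. By (9) and $\tau\ge I$, the lifetime then exceeds any given power of $1/\Lambda$ with probability tending to one.

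*Proof.* First, we construct a region that an infinite busy period has to leave. For finite $M$, take $n=M-1$ and $0<b_n<\xi_n$. For $M=\infty$, take $n>K$ and $b_n=0$. Each choice defines a barrier, and $\gamma'\to\gamma$ as $b_n\uparrow\xi_n$ or $n\to\infty$, respectively. Choose $b_1>b_2$ with $1+ab_1\ge\gamma'$, and let

$$\mathcal R=\{X_j\le b_j\ell\ \text{ for }1\le j\le n\}.$$

Configurations in $\mathcal R$ have at most $n+1$ packets, and the non-full ones have at most $n$. By linearity in $v$, there is $\kappa>0$ such that

$$1+av-(j-1)v\ge\kappa,\qquad 0\le v\le b_j,\quad1\le j\le n. \tag{13}$$

Fix $\delta>0$ with $\theta:=(n+1)\delta\le\kappa/2$. Partition $(0,b_1]$ into finitely many intervals $(g,g']$ of length at most $\delta$, with every $b_j$ among the endpoints. A packet of length $x$ has *class* $g$ if $x/\ell\in(g,g']$. The *type* of a configuration is the nonincreasing list of its classes. The set $\mathcal R$ is a union of finitely many types, and deleting an entry from one of these types gives another.

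Start the system empty. Let $\sigma$ be the time when it leaves $\mathcal R$ or completes its first busy period, whichever is earlier. With $G(z)=H(z)-\theta|z|$, we claim that, for small $\Lambda$ and every type $z$ in $\mathcal R$,

$$T(z)\le\Lambda^{G(z)-1}. \tag{14}$$

To prove this, stop at the $m$th arrival as well, and let $B=\max_zT(z)\Lambda^{1-G(z)}$. Lemma II.2 shows that $B$ is finite. The empty type contributes the value $1$. By (11) and (13),

$$G(z')\ge G(z)\quad\text{if }z'\text{ is a non-full type in }\mathcal R\text{ with prefix }z. \tag{15}$$

Fix a type $z$ with $|z|=k\ge1$. Let $e(z)$ be the expected number of entrances, up to $\sigma$, into the set of types in $\mathcal R$ with prefix $z$. An arrival that leads into the type $z$ itself is such an entrance. A departure from the type $z$ is an exit from this set, and there are no more exits than entrances. Hence Lemma II.2 gives

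$$T(z)\lesssim\Lambda^{-(k-1)z_k-n\delta}\,e(z). \tag{16}$$

*Entrances by an arrival.* The new packet has class $z_i$ for some $i\le k$, and the preceding type is non-full with prefix $z\setminus z_i$. By (2) and (15), the expected number of these entrances, for a given $i$, is $\lesssim B\Lambda^{G(z\setminus z_i)+az_i}$. By (12),

$$G(z\setminus z_i)+az_i=G(z)-1+\theta+\sum_{j\ne i}\min(z_i,z_j)\ge G(z)-1+\theta+(k-1)z_k.$$

*Entrances by a departure.* Let the preceding type be $z'$ and the departing class be $g$. Then $g>z_k$, since otherwise $z'$ would already have prefix $z$. Consequently, $z'$ has prefix $z\cup g$, and $k\le n$. By Lemma II.1, the expected number of these entrances, for given $z'$ and $g$, is $\lesssim B\Lambda^{G(z')-1+(|z'|-1)g}$.

Build $z'$ from $z\cup g$ by appending its remaining entries one at a time. Appending the $j$th entry changes $G(\cdot)+(|\cdot|-1)g$ by

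$$1+az'_j-(j-1)z'_j+g-\theta.$$

For $j\le n$, this is positive by (13). For $j=n+1$, it is positive by (13) with index $n$, because $z'_{n+1}\le g$ and $z'_{n+1}\le b_n$. Using (12) and (13) once more,

$$\begin{aligned}G(z')+(|z'|-1)g&\ge G(z\cup g)+kg\\&\ge G(z)-\theta+1+az_k\\&\ge G(z)+\theta+(k-1)z_k.\end{aligned}$$

The two cases together give $e(z)\lesssim B\Lambda^{G(z)-1+\theta+(k-1)z_k}$. By (16), $T(z)\Lambda^{1-G(z)}\lesssim B\Lambda^\delta$. For small $\Lambda$, independently of $m$, every nonempty type therefore contributes at most $B/2$ to the maximum. Thus $B=1$, and letting $m\to\infty$ proves (14).

Finally, we bound the probability of leaving $\mathcal R$. By (14), $\sigma$ is almost surely finite, so this probability is at least $p$. The system leaves $\mathcal R$ when, for some $k\le n$, a packet longer than $b_k\ell$ joins $k-1$ packets longer than $b_k\ell$. The preceding type is non-full and has a prefix $z$ with $k-1$ entries, each at least $b_k$. By (14) and (15),

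$$p\lesssim\max_{k,z}\Lambda^{G(z)+ab_k}\le\Lambda^{\gamma'-1-n\theta}.$$

The last step uses Lemma III.1 for $k\ge2$ and the choice of $b_1$ for $k=1$. Letting $\delta\to0$ and then $\gamma'\to\gamma$ completes the proof. ∎

### B. Lower Bound

The next lemma compares the times spent before and after the arrival of one long packet.

**Lemma III.2.** *Let $a<M-2$. Fix $1\le k\le j<M$ and $0<y\le x$, and let $\mathcal A=\{X_k>x\ell,\ X_j>y\ell\}$. Suppose that adding a packet longer than $x\ell$ to any non-full configuration in $\mathcal B$ gives a configuration in $\mathcal A$. Then, with $h=\min\{(j-1)y,\ 1+ay\}$,*

$$T^\circ(\mathcal B)\lesssim\Lambda^{-1-ax}\bigl(1+\Lambda^hT^\circ(\mathcal A)\bigr). \tag{17}$$

*Proof.* Let $e$ be the expected number of entrances into $\mathcal A$ up to $\sigma$. Counting the arrivals longer than $x\ell$ that occur in $\mathcal B\setminus\mathcal A$ gives

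$$T^\circ(\mathcal B)\lesssim T^\circ(\mathcal A)+\Lambda^{-1-ax}e.$$

Since $h\le1+ax$, it suffices to prove $e\lesssim1+\Lambda^hT^\circ(\mathcal A)$.

Entrances outnumber exits by at most one, and every exit is the departure of a packet longer than $y\ell$. By Lemma II.1, the expected number of exits from non-full configurations is $\lesssim\Lambda^{(j-1)y}T^\circ(\mathcal A)$. This settles $M=\infty$.

For finite $M$, an exit may also end a full period. Apart from a possible period starting at time $0$, there are two cases.

- The period began with an entrance into $\mathcal A$. The arriving packet was then longer than $y\ell$, which is at least $1$ for small $\Lambda$. Since $j<M$, the departure of a shortest packet is not an exit. By Lemma II.3(ii), these periods contribute at most $(1-1/(2M))e$ exits in expectation.

- The period began with an arrival, of length $L$, to a configuration already in $\mathcal A$. An exit requires that $L\le v$ and that the departing packet be longer than $v$, for $v=x\ell$ or $v=y\ell$. By Lemma II.3(i) and (10), these periods contribute $\lesssim\Lambda^{1+ay}T^\circ(\mathcal A)$.

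Adding the contributions and solving for $e$ proves the lemma. ∎

**Proposition III.2.** *Let $a<M-2$ and $x=\xi_K+\delta$, where $\delta>0$. Suppose that $\sigma$ is no later than the first time when $X_K>x\ell$. Then, from any initial epoch,*

$$T^\circ(X_1>x\ell)\lesssim_\delta\Lambda^{u-\gamma},\qquad T(Q<M)\lesssim_\delta\Lambda^{-\gamma}. \tag{18}$$

*Proof.* Put $T_k=T^\circ(X_k>x\ell)$ and $T_0=T(Q<M)$, so that $T_K=0$. Lemma III.2 with $j=k$ and $y=x$, together with (7), gives

$$T_{k-1}\lesssim_\delta\Lambda^{-u}\bigl(1+\Lambda^{(k-1)\xi_K}T_k\bigr),\qquad1\le k\le K.$$

Since $(k-1)\xi_K\le u$, backward induction yields $T_k\lesssim_\delta\Lambda^{-d_k}$ for $k<K$, where

$$d_k=u+\sum_{i=k+1}^{K-1}\bigl(u-(i-1)\xi_K\bigr).$$

By (8), $d_0=\gamma$ and $d_1=\gamma-u$. ∎

**Lemma III.3.** *Assume (3), and fix $2\le k<M$ and $\delta>0$. Start from an epoch at which $X_k>(\xi_k+\delta)\ell$. With probability $1-o(1)$, uniformly in the initial state, the system never empties and $N(t)/t\to0$ as $t\to\infty$.*

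The proof is given in Section VII. Combining this lemma with the two propositions gives our first theorem.

**Theorem III.1.** *Under conditions (1) and (3),*

$$p=\Lambda^{\gamma-1+o(1)}.$$

*Moreover, for every sufficiently small $\Lambda$, almost surely $\tau<\infty$ and $N(t)/t\to0$ as $t\to\infty$.*

**Remark 2.** The conjecture in [12, Remark 3] predicts positive throughput for small $\lambda$ when $(M-1)/M<a<M-1$. For every finite $M\ge3$, the theorem gives zero throughput on the nonempty subinterval $(M-1)/M<a<(M-1)/2$.

*Proof.* Let $\sigma$ be the first time when $X_K>(\xi_K+\delta)\ell$. By (18), the number of arrivals before $\sigma$ has finite mean. Since full periods are finite, $\sigma$ is almost surely finite from any initial epoch.

By Lemma III.3, for small $\Lambda$ the event $\{\tau<\infty,\ N(t)/t\to0\}$ has conditional probability at least $1/2$ at every arrival time. Lévy's zero-one law shows that it has probability one. In particular, $p>0$.

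The same lemma gives $\mathbb P[\tau\le\sigma]\to1$. Hence, by (18) and Markov's inequality, $\mathbb P[I\le\Lambda^{-\gamma-C\delta}]\to1$ for some $C$ independent of $\delta$. Since $I$ is exponential with rate $\Lambda p$, we obtain $\Lambda p\ge\Lambda^{\gamma+C\delta}$ for small $\Lambda$. Letting $\delta\to0$ and using Proposition III.1 completes the proof. ∎

## IV. Approximation of the Distribution of $\tau$

Theorem III.1 determines the order of the idle time $I$. To pass to $\tau$, we must control the busy periods that approach the critical lengths and then end.

Let $\eta=\min\{\xi_K,1/2\}$. For finite $M$, put $J=M-1$. For $M=\infty$, fix $J\ge K$ with $a\xi_J\le\eta/2$. In this section, the system starts empty and

$$\sigma=\inf\{t:X_K>(\xi_K+\delta)\ell\ \text{ or }\ X_J>(\xi_J+\delta)\ell\}.$$

**Proposition IV.1.** *Under conditions (1) and (3),*

$$T(1\le Q<M)\lesssim_\delta\Lambda^{\eta/2-\gamma}. \tag{19}$$

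*If $M$ is finite, then also*

$$T(Q=M)\lesssim_\delta\Lambda^{\min\{1,\,(M-3)\xi_{M-1}\}-\gamma}. \tag{20}$$

*Proof.* Put $x=\xi_K+\delta$. By (18), the expected numbers of arrivals and departures up to $\sigma$ are $\lesssim_\delta\Lambda^{1-\gamma}$.

Apply Lemma III.2 with $k=1$ and $\mathcal B=\{X_j>y\ell\}$. The first bound in (18) applies to $T^\circ(\mathcal A)$, and $h\le u+a\delta\le\gamma-u+a\delta$ by (8). Thus, for fixed $j<M$ and $0<y\le x$,

$$T^\circ(X_j>y\ell)\lesssim_\delta\Lambda^{\min\{(j-1)y,\,1+ay\}-\gamma}. \tag{21}$$

First, we show that, for each fixed $1\le j<M$,

$$T(Q=j)\lesssim_\delta\Lambda^{\eta-\gamma}. \tag{22}$$

For $j\ge2$, take $y=\eta/(j-1)$. The configurations with $X_j>y\ell$ are covered by (21). By Lemma II.2, the others contribute $\lesssim_\delta\Lambda^{1-\eta-\gamma}\le\Lambda^{\eta-\gamma}$. For $j=1$, split at $X_1=x\ell$ and use (18) and Lemma II.2 in the same way. This proves (22), and hence (19) for finite $M$.

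Next, we prove (20). Before $\sigma$, we have $X_M\le(\xi_{M-1}+\delta)\ell$. Consider the full configurations with $y\ell<X_M\le(y+\delta)\ell$, where $y$ is a multiple of $\delta$ in $[0,\xi_{M-1}+\delta]$. They are entered only when a packet longer than $y\ell$ arrives while $X_{M-1}>y\ell$. By (5) and (21), or by (18) if $y=0$, the expected number of such arrivals is $\lesssim_\delta\Lambda^{1+ay+(M-2)y-\gamma}$.

There are no more departures from these configurations than arrivals into them. By Lemma II.2, the time spent in them is $\lesssim_\delta\Lambda^{1+(a-1)y-\gamma}$. The linear function $1+(a-1)y$ equals $1$ at $y=0$ and $(M-3)\xi_{M-1}$ at $y=\xi_{M-1}$. Summing over $y$ gives (20).

Finally, let $M=\infty$. Fix $n>J$ with $(n-1)\xi_J\ge1+a\xi_J$. Put $\mathcal A_0=\{Q\ge n\}$ and

$$\mathcal A_i=\{Q\ge n,\ X_i>(\xi_J+\delta)\ell\},\qquad1\le i\le J.$$

An arrival longer than $(\xi_J+\delta)\ell$ takes $\mathcal A_{i-1}\setminus\mathcal A_i$ into $\mathcal A_i$. An exit from $\mathcal A_i$ is either the departure of such a packet or a drop of $Q$ from $n$ to $n-1$. The expected number of drops is at most $\Lambda T(Q=n-1)$. Comparing entrances with exits, and using Lemma II.1 and (22), we get

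$$\begin{aligned}T(\mathcal A_{i-1})&\lesssim_\delta T(\mathcal A_i)+\Lambda^{-1-a\xi_J}\bigl(1+\Lambda^{1+\eta-\gamma}+\Lambda^{(n-1)\xi_J}T(\mathcal A_i)\bigr)\\&\lesssim T(\mathcal A_i)+\Lambda^{\eta/2-\gamma},\end{aligned}$$

where the last step uses $\gamma\ge2$. Since $T(\mathcal A_J)=0$, we obtain $T(Q\ge n)\lesssim_\delta\Lambda^{\eta/2-\gamma}$. Together with (22), this proves (19). ∎

**Theorem IV.1.** *Assume (1) and (3), let the system start empty, and let $\Lambda\to0$. With $\gamma$ defined by (6),*

$$\frac{\log\tau}{\log(1/\Lambda)}\to\gamma,\qquad\frac{\log N(\tau)}{\log(1/\Lambda)}\to\gamma-1$$

*in probability. Among the packets delivered before $\tau$, the fraction that suffer any collision tends to zero in probability. If, in addition, $M\ge4$, then*

$$\mathbb P[\Lambda p\,\tau>t]\to e^{-t},\qquad t\ge0.$$

**Remark 3.** For $M=3$, the bound (20) has the same exponent as the lifetime. This is why the exponential limit is asserted only for $M\ge4$.

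*Proof.* By Lemma III.3, $\tau\le\sigma$ with probability tending to one. On this event, $\tau-I$ is at most the nonempty time before $\sigma$. By Proposition IV.1, that time has mean $\lesssim_\delta\Lambda^{\eta'-\gamma}$, where $\eta'\ge0$ does not depend on $\delta$ and is positive if $M\ge4$.

The variable $\Lambda pI$ is exponential with mean one, and $\Lambda p=\Lambda^{\gamma+o(1)}$. Markov's inequality, with $\delta$ arbitrarily small, gives the first limit. For $M\ge4$, it also gives $\Lambda p(\tau-I)\to0$ in probability, which proves the exponential limit.

The number $N(\tau)$ is at least the number of finite busy periods, which is geometric with parameter $p$. On $\{\tau\le\sigma\}$, it is at most the number of arrivals up to $\sigma$, whose mean is $\lesssim_\delta\Lambda^{1-\gamma}$. This proves the second limit.

A packet that collides either arrived to a nonempty system or opened a busy period containing such an arrival. By (19), the expected number of arrivals to a nonempty system up to $\sigma$ is $\lesssim_\delta\Lambda^{1+\eta/2-\gamma}$. For small $\delta$, this is $o(1/p)$, which proves the statement about collisions. ∎

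## V. Numerical Examples

The following values are evaluations of (6).

**Example 1 (Finite population).** For three users and $a<1$, we have $K=2$ and $\gamma=2/(1-a)$. The table lists further values of $\gamma$. A dash means that (3) fails.

| $a=\mu/\nu$ | $M=3$ | $M=4$ | $M=5$ | $M=6$ | $M=\infty$ |
|---|---|---|---|---|---|
| $1/2$ | 4 | 3.333 | 3.300 | 3.298 | 3.297 |
| $1$ | – | 5 | 4.500 | 4.444 | 4.437 |
| $2$ | – | – | – | 7 | 6.584 |

For instance, suppose that packets are exponential and the mean backoff equals the mean packet length, so that $a=1$. Then six users already have almost the same lifetime exponent as infinitely many.

**Example 2 (Infinite population).** The series (5) gives $\xi_2=(e^a-1)/a$ and $\xi_3=(e^a-1-a)/a^2$. Therefore,

$$\gamma=\begin{cases}2e^a,&0<a\le1/2,\\[2pt]3+(3a-1)(e^a-1-a)/a^2,&1/2<a\le1.\end{cases}$$

The formula changes each time $2a$ passes an integer, because the cheapest critical group gains one packet.

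## VI. Concluding Remarks and Further Extensions

Under (1) and (3), lightly loaded ALOHA survives for a time $\Lambda^{-\gamma+o(1)}$ and then collapses permanently. By (9), the exponent for a large population is within one of $2\mu/\nu+2$. From an engineering perspective, the backoff rate is thus a stronger control than the load, since it enters the exponent. Theorem IV.1 also shows that a very small measured fraction of collided packets is no evidence of stability.

For finite populations with $a+2<M\le2a+1$, we have proved only the lower bound on the lifetime that follows from Proposition III.1, and we do not claim that it is sharp there. The proof of Lemma III.3 needs two independent renewal processes of tail index $a/(M-1)$ to avoid each other, and for this it uses that the index is below $1/2$. The factor $\Lambda^{o(1)}$, and the variant in which collided packets are transmitted to their end, are also left for further study.

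## VII. Proofs of Lemmas III.1 and III.3

**Proof of Lemma III.1.** Let $s_i=\sum_{j=1}^i(a-j+1)=i(2a+1-i)/2$, so that $s_i\ge0$ for $0\le i<K$. Put $c_k=k+(s_{k-1}+a)b_k$. Then $c_K=\gamma'$, and the recursion gives

$$c_i-c_{i+1}=s_i(b_i-b_{i+1}).$$

Let $n(v)$ be the number of entries of $z$ that exceed $v$. By (11), $H(z)=k-1+\int_0^\infty s_{n(v)}dv$. Since $n(v)=k-1$ for $v<b_k$,

$$H(z)+1+ab_k=c_k+\int_{b_k}^\infty s_{n(v)}\,dv.$$

If $k\le K$, the integrand is nonnegative and $c_k\ge c_K$, as required.

If $k>K$, then $K=\lceil2a\rceil+1$, so $s_i$ is nonpositive and decreasing for $i\ge K$. For $K\le i<k$ and $v\in[b_{i+1},b_i)$, we have $n(v)\le i$, and hence $s_{n(v)}\ge s_i$. For $v\ge b_K$, we have $n(v)<K$, and hence $s_{n(v)}\ge0$. The right side is therefore at least $c_k+\sum_{i=K}^{k-1}s_i(b_i-b_{i+1})=c_K$. ∎

**Proof of Lemma III.3.** We first show that the group of long packets keeps growing. We then treat infinite and finite populations separately.

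*Growth of the group.* Set $\delta_k=\delta$ and $\delta_{i+1}=\delta_i\min\{1,(i-1)/(2a)\}$ for $i\ge k$. These numbers have a positive lower bound $\delta_*$. The lengths $y_i=\xi_i+\delta_i$ are strictly decreasing, and (4) gives

$$(i-1)y_i-1-ay_{i+1}\ge(i-1)\delta_*/2. \tag{23}$$

For $k\le i<M-1$, stage $i$ starts at an epoch with $X_i>y_i\ell$. It ends in success when $X_{i+1}>y_{i+1}\ell$, or in failure if $X_i\le y_i\ell$ occurs first. Any arrival longer than $y_{i+1}\ell$ ends the stage in success. Hence its expected non-full time is $\lesssim\Lambda^{-1-ay_{i+1}}$, uniformly in $i$ by (2).

By Lemma II.1 and (23), the probability of failure through a departure from a non-full configuration is at most

$$\Lambda^{-o(1)}\bigl(e\Lambda^{\delta_*/2}\bigr)^{i-1}.$$

The sum of these bounds over $i$ tends to zero.

For finite $M$, every full period within stage $i$ contains a packet of length at most $y_{i+1}\ell$. Apart from a period at the start of the stage, it begins with the arrival of such a packet. By Lemma II.3(i) and (10), the probability of failure at the end of a full period is

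$$\lesssim\Lambda^{r(y_i-y_{i+1})}\bigl(1+\Lambda\cdot\Lambda^{-1-ay_{i+1}}\cdot\Lambda^{ay_{i+1}}\bigr),$$

which tends to zero. Thus, for every $M$, all stages succeed with probability $1-o(1)$.

*Infinite population.* If all stages succeed, the system never empties and $Q(t)\to\infty$. Fix $h>0$ and an integer $j$. Each successful transmission longer than $2h$ covers its own interval of the form $[ih,(i+1)h]$. Given the past at time $ih$, the probability that $Q(ih)\ge j$ and a single transmission covers this interval is at most $e^{-(j-1)h}$. The strong law for bounded martingale differences gives, almost surely on $\{Q(t)\to\infty\}$,

$$\limsup_{t\to\infty}\frac{N(t)}t\le\Lambda\,\mathbb P[L\le2h]+\frac{e^{-(j-1)h}}h.$$

Letting $j\to\infty$ and then $h\to0$ proves the lemma for $M=\infty$.

*Finite population: the starting state.* We have reached an epoch with $X_{M-1}>y_{M-1}\ell$. Fix constants $\xi_{M-1}<y<x<y_{M-1}$.

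If the system is full, then by Lemma II.3(i) the next departure leaves $M-1$ packets longer than $x\ell$ with probability $1-o(1)$. If $Q=M-1$ and a first transmission is starting, it is interrupted by a retransmission with probability $1-o(1)$. We may therefore restart time with a free channel, user $M$ empty, and all other users holding packets longer than $x\ell$.

*An auxiliary system.* Modify the dynamics so that a transmission made while $Q=M-1$ continues until it is interrupted, whatever its packet length. Call it an *escape* if such a transmission outlasts its packet. The auxiliary system always has $Q\ge M-1$, and it agrees with the original system until the first escape. It suffices to show that it has zero throughput and that an escape has probability $o(1)$. Below, $C$ and $c$ denote positive constants independent of $\Lambda$ and of the initial lengths.

Every interval with $Q=M-1$ starts with a free channel, has mean length $1/\lambda$, and evolves independently of the packet lengths. The arrival that ends it finds the channel free with some probability $q$, the same for all such intervals. The new packet therefore departs on its first attempt with probability $qe^{-rL}$. Otherwise we call it *held*. The lengths of successive held arrivals are independent, with law proportional to

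$$(1-qe^{-rv})\,\mathbb P[L\in dv]. \tag{24}$$

Count the initial packets as held too. A *pause* runs from time $0$, or from the departure of a held packet, until the next held arrival. The same $M-1$ packets, called its *residents*, stay throughout a pause. The numbers of arrivals in successive pauses are independent and geometric, with a common mean of at most $1/(1-\mathbb Ee^{-rL})$.

Give a packet of length $v$ the *weight* $w=e^{-rv}$, and let $\pi$ be the law of the weight under (24). Run a clock $s$ only while the system is full and the channel is free. On this clock, a packet starts its successful transmission at a rate equal to its weight, and is then replaced by the next held packet of the same user. So the weights $w_1(s),\dots,w_M(s)$ are *independent* Markov processes. Each jumps at a rate equal to its current value, to a fresh sample from $\pi$. Initially, $w_M(0)$ has law $\pi$, and

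$$w_j(0)\le W:=\Lambda^{rx},\qquad j<M.$$

The density of (24) relative to the law of $L$ is increasing and bounded by $C$. In particular, (24) stochastically dominates $L$. Since $a<r$, the mean time $\int w^{-1}\pi(dw)$ between jumps is infinite. Thus there are $o(s)$ jumps by clock time $s$, almost surely. The clock is slower than real time, and the number of departures per pause has finite mean. Hence the auxiliary system has zero throughput.

*A bound on the probability of escape.* Put $\alpha=a/r$ and $\vartheta=\Lambda^{ry}>W$. Condition (3) says that $\alpha<1/2$. Since $(M-2-a)y>1$, we can choose $\beta\in(\alpha,1/2)$ with $(M-2-r\beta)y\ge1$.

In a pause, a resident of length $v$ starts at most $C/\Lambda$ transmissions on average. Each is an escape with probability at most $e^{-(M-2)v}$. If its weight $w$ is below $\vartheta$, then $v>y\ell$, so its expected number of escapes in the pause is at most

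$$C\Lambda^{-1}e^{-(M-2)v}\le Cw^\beta.$$

Call a jump of user $i$ *bad* if, just before it, $w_i<\vartheta$ and $w_j\ge\vartheta$ for some $j\ne i$. Until the first bad jump, all residents have weights below $\vartheta$. Indeed, if this holds in one pause, then only the next held packet can have weight at least $\vartheta$, and in that case it must be the one to depart. By independence, the probability of an escape is at most $CW^\beta+P_1+CP_2$, where

$$P_1=\sum_{i\ne j}\int_0^\infty\mathbb E[w_i(s);w_i(s)<\vartheta]\ \mathbb P[w_j(s)\ge\vartheta]\,ds,$$

$$P_2=\sum_{i\ne j}\int_0^\infty\mathbb E[w_i(s)]\ \mathbb E[w_j(s)^\beta]\,ds.$$

*Renewal estimates.* For small $\epsilon>0$, put $\alpha_\pm=\alpha\pm\epsilon$ and $V(s)=(1+s)^{\alpha_+}$. By (1) and the properties of (24),

$$\int w^{-\alpha_-}\pi(dw)\le C,\qquad\pi(0,w]\ge cw^{\alpha_+}\quad(0<w\le1). \tag{25}$$

Let $U$ be the renewal measure, including its atom at $0$, of the holding time distribution with tail $\int e^{-ws}\pi(dw)$. Write $U(s)=U[0,s]$. The number of renewals in $[0,s]$ is at most the index of the first holding time that exceeds $s$. Hence (25) gives $U(s)\le CV(s)$.

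Brown [15] proved that the renewal function of a distribution with decreasing failure rate is concave. Mixtures of exponential distributions have decreasing failure rate. Therefore the density of $U$ on $(0,\infty)$ is nonincreasing, and its value at $s$ is at most $U(s)/s$.

Now convolve $U$ with one or two exponential distributions. The resulting density at $s$ is at most $U(s)$ times any one of their rates. It is also at most $9U(s)/s$. To see the latter, note that one of the at most three summands is at least $s/3$, and each of these cases contributes at most $3U(s)/s$.

Decompose the law of $w_j(s)$ according to the last jump. For $j<M$, it has an atom of mass $e^{-w_j(0)s}$ at $w_j(0)$, corresponding to no jump. The remaining part is $\pi(dw)/w$ times the density at $s$ of the convolution of $U$ with exponential laws of rates $w$ and $w_j(0)$. For $j=M$, the atom and the second exponential law are absent. Put

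$$f(s)=\min\{W,1/s\},\qquad f_j=f\quad(j<M),\qquad f_M(s)=\min\{1,1/s\}.$$

Apart from the atom, we have shown that

$$\mathbb P[w_j(s)\in dw]\le CV(s)\min\{1,f_j(s)/w\}\,\pi(dw). \tag{26}$$

The atom contributes at most $f_j$ to the mean, at most $f_j^\beta$ to the moment of order $\beta$, and nothing to $\mathbb P[w_j\ge\vartheta]$. Also, $w^\beta\min\{1,f_j/w\}\le f_j^\beta(f_j/w)^{\alpha_-}$, because $\alpha_-\le1-\beta$. Using (25), (26) and $f_j\le2/(1+s)$, we obtain

$$\mathbb E[w_i]\le CVf_i,\qquad\mathbb E[w_i;w_i<\vartheta]\le Cf_i\,(1+V\vartheta^{\alpha_-}),$$

$$\mathbb P[w_j\ge\vartheta]\le CVf_j\,\vartheta^{\alpha_--1},\qquad\mathbb E[w_j^\beta]\le Cf_j^\beta\,(1+s)^{2\epsilon}.$$

For $i\ne j$, at least one of the two indices is below $M$. Since $f\le f_M$, this gives $f_if_j\le2f/(1+s)$ and $f_if_j^\beta\le2f^\beta/(1+s)$. Moreover, splitting the integral at $s=1/W$ shows that

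$$\int_0^\infty(1+s)^{b-1}f(s)^d\,ds\le CW^{d-b},\qquad0<b<d\le1.$$

Consequently, for small $\epsilon$,

$$P_1\le C\bigl(W^{1-\alpha_+}\vartheta^{\alpha_--1}+W^{1-2\alpha_+}\vartheta^{2\alpha_--1}\bigr),\qquad P_2\le CW^{\beta-\alpha-3\epsilon}.$$

At $\epsilon=0$, the three expressions are $(W/\vartheta)^{1-\alpha}$, $(W/\vartheta)^{1-2\alpha}$ and $W^{\beta-\alpha}$. Each is a positive power of $\Lambda$, since $x>y$ and $\alpha<\beta<1/2$. The same is true for a sufficiently small fixed $\epsilon>0$. Thus the probability of an escape tends to zero, uniformly in the initial lengths, which completes the proof. ∎
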